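\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\free}{\mathit{free}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ob}{\mathit{ob}}
\newcommand{\av}{\mathit{av}}
\newcommand{\pv}{\mathit{pv}}
\newcommand{\Em}{\mathrm{Em}}

\title{A Guarded Fragment of HOL\\ with the Finite Standard Model Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A guarded fragment of classical higher-order logic (HOL) is presented. It has
individual constants, and it has constants and $\lambda$-abstractions at
relational types of every order. Equality and quantification are confined to
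individuals. Quantifiers must be guarded, whereas $\lambda$-abstractions need
no guard. Every sentence of the fragment that has a Henkin model is proven to
have a finite standard model. Satisfiability is decidable, and it is
\textsc{Tower}-complete for sentences in long normal form.

A shallow semantical embedding whose translations and finitely many axioms lie
in the fragment is therefore faithful to its standard models, and it yields a
decision procedure. Of the five conditions of Carmo and Jones on dyadic
obligation, exactly the first two can be added to the whole fragment without
loss of decidability.
\end{abstract}

\section{Introduction}

A shallow semantical embedding writes the truth conditions of a logic as terms
of classical higher-order logic (HOL), so that HOL provers and model finders
can be used for that logic. Benzm\"uller, Farjami and Parent \cite{BFP} have
given such an embedding for the dyadic deontic logic DDL of Carmo and Jones
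\cite{CJ}, and they describe DDL as a natural fragment of HOL.

Two questions arise for every embedding of this kind. The intended models are
standard models, whereas the provers are complete for Henkin models
\cite{Henkin}. Do the two give the same answers? Moreover, HOL is undecidable.
Will either the search for a proof or the search for a finite countermodel
succeed? For first-order translations of modal logics, the guarded fragment
\cite{ABN,Graedel} gives a general answer to the second question. It does not
apply to terms such as $\ob\,(\av\,U)\,\lfloor\varphi\rfloor$ in \cite{BFP},
where a higher-order constant is applied to a set that depends on a quantified
world.

This article answers both questions for a large fragment of HOL, which we call
GHOL. Its types are the type of individuals and the relational types of all
orders. Equality and quantifiers occur only at the type of individuals, and
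quantifiers are guarded. Abstractions are not guarded: they may bind variables
of any of these types, contain any number of parameters, and be nested to any
depth. Our main result is Theorem~\ref{thm:main}:
\begin{quote}
\emph{Every GHOL sentence that has a Henkin model has a finite standard model.}
\end{quote}
We then show that satisfiability of GHOL sentences, given in long normal form,
is \textsc{Tower}-complete. Hence it has no elementary reduction to the
first-order guarded fragment. We also study axioms that quantify over sets.
Finitely many non-iterative axioms can be imposed on constants whose set
arguments are closed terms. With arbitrary arguments, one monotonicity axiom
already gives undecidability, and so does each of the last three conditions of
Carmo and Jones.

The obstacle to the main result is extensionality. A sentence may assert
$N(\lambda y\,s(\bar a,y))$ at one guarded tuple and
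$\neg N(\lambda y\,t(\bar b,y))$ at another. The two sets must then differ,
even if nothing connects $\bar a$ with $\bar b$. This is an unguarded condition
of the form $\forall\bar a\,\forall\bar b\,\exists y$. It is also recursive,
because $s$ and $t$ may apply $N$ to sets that depend on the witness $y$. We
deal with it by attaching to each abstraction a \emph{support}, defined by
finite differences modulo~2. The support can be computed from a bounded amount
of information about the parameters. In a suitable finite structure it
nevertheless depends only on the set denoted.

The closest earlier work is by Brown and Smolka \cite{BS}. They prove
completeness for standard models when quantifiers and equality are restricted
to base types. That fragment contains first-order logic and is undecidable. The
three subfragments that they decide are the one without $\lambda$, the
disequations between pure $\lambda$-terms, and the
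Bernays--Sch\"onfinkel--Ramsey class. Purely equational reasoning about
$\lambda$-terms with sums is treated in \cite{DS,ADHS}, logics with free
quantifier variables in \cite{AV}, and decidable classes of higher-order Horn
clauses in \cite{OW,JJR}. Our intermediate language is a many-sorted, polyadic
form of Chang's logic \cite{Chang,LPSS}. The proof uses the finite model
property of first-order guarded negation logic, due to B\'ar\'any, ten Cate and
Segoufin \cite{BCS}, and our theorem extends that property to all orders. The
use of random structures for finite model properties follows Gurevich and
Shelah \cite{GS}; see Fiuk \cite{Fiuk} for the first-order guarded fragment.

Section~2 recalls DDL. Section~3 introduces HOL and its guarded fragment. The
main theorem is proven in Section~4. Section~5 treats complexity, embeddings
and the limits of the result, and Section~6 concludes.

\section{The Dyadic Deontic Logic of Carmo and Jones}

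DDL serves as our running example. A DDL model is a structure
$\langle W,\av,\pv,\ob,v\rangle$ with a non-empty set $W$ of worlds and a
valuation $v$. The functions $\av,\pv\colon W\to\mathcal P(W)$ satisfy
$\emptyset\neq\av(w)\subseteq\pv(w)$ and $w\in\pv(w)$. The function
$\ob\colon\mathcal P(W)\to\mathcal P(\mathcal P(W))$ satisfies the following
conditions for all $X,Y,Z\subseteq W$.
\begin{itemize}
\item[OB1] $\emptyset\notin\ob(X)$.
\item[OB2] If $Y\cap X=Z\cap X$, then $Y\in\ob(X)$ iff $Z\in\ob(X)$.
\item[OB3] If $\emptyset\ne\beta\subseteq\ob(X)$ and
  $X\cap\bigcap\beta\ne\emptyset$, then $\bigcap\beta\in\ob(X)$.
\item[OB4] If $Y\subseteq X\subseteq Z$ and $Y\in\ob(X)$, then
  $(Z\setminus X)\cup Y\in\ob(Z)$.
\item[OB5] If $Y\subseteq X$, $Z\in\ob(X)$ and $Y\cap Z\neq\emptyset$, then
  $Z\in\ob(Y)$.
\end{itemize}
The language has the Boolean connectives, a universal modality $\Box$, and
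boxes $\Box_a,\Box_p$ for $\av,\pv$. Write $|\varphi|$ for the truth set of
$\varphi$. The dyadic obligation $\bigcirc(\psi/\varphi)$ holds iff
$|\psi|\in\ob(|\varphi|)$. The actual obligation $\bigcirc_a\varphi$ holds at
$w$ iff $|\varphi|\in\ob(\av(w))$ and $\av(w)\not\subseteq|\varphi|$. The
clause for $\bigcirc_p$ uses $\pv$ instead.

\section{Classical Higher-order Logic and its Guarded Fragment}

\subsection{Syntax and Semantics of HOL}

Types are built with $\to$ from $o$ (truth values) and $i$ (individuals). We
abbreviate $i\to o$ as $\tau$. Terms are simply typed $\lambda$-terms over
non-logical constants and the logical constants $\top$, $\neg$, $\vee$, equality
and the quantifiers. Formulas are terms of type $o$, and sentences are closed
formulas. We use set notation for terms of type $\tau$.

A \emph{Henkin model} consists of non-empty domains $D_\alpha$ and an
interpretation $I$ of the constants. Here $D_o=\{0,1\}$, each
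$D_{\alpha\to\beta}$ is a set of functions from $D_\alpha$ to $D_\beta$, the
logical constants have their usual meaning, and every term has a denotation
under every assignment. The model is \emph{standard} if each
$D_{\alpha\to\beta}$ contains all functions. A standard model is \emph{finite}
if $D_i$ is finite.

\subsection{The Guarded Fragment}

A type $\alpha_1\to\dots\to\alpha_n\to o$, with $n\ge0$, is \emph{relational}
if each $\alpha_j$ is $i$ or is relational. The \emph{individual terms} are the
variables and constants of type $i$.

\begin{definition}[GHOL]\label{def:ghol}
The GHOL formulas are generated by the following rules.
\begin{enumerate}
\item Every \emph{atom} is a GHOL formula. The atoms are $\top$, the equations
  between individual terms, and the formulas $Q\,t_1\dots t_n$ of the following
  form. The head $Q$ is a variable or non-logical constant of relational type.
  Each $t_j$ is an individual term, or is $\lambda Y_1\dots\lambda Y_m\,s$ with
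  $m\geq0$ and $s$ a GHOL formula.
\item If $s$ and $t$ are GHOL formulas, so are $\neg s$ and $s\vee t$.
\item Call an atom a \emph{guard} if each of its free variables occurs as its
  head or as one of its arguments of type $i$. Let $a_1,\dots,a_n$ be guards,
  let $s_j$ be GHOL formulas with $\free(s_j)\subseteq\free(a_j)$, and let
  $\bar U$ be variables of type $i$. Then
  \[\exists\bar U\,\bigl((a_1\wedge s_1)\wedge\dots\wedge(a_n\wedge s_n)\bigr)\]
  is a GHOL formula, provided that all its free variables are free in $a_1$.
\end{enumerate}
\end{definition}

GHOL formulas are in long $\beta\eta$-normal form. We identify other formulas
with their normal forms, except when measuring length. The atom $\top$ and all
equations are guards. For $n=1$, rule~3 gives the usual guarded quantifiers
$\exists\bar U(a\wedge s)$ and $\forall\bar U(a\to s)$. The guard $U=U$ is left
implicit. Allowing $n>1$ brings in conjunctive queries, and thereby all
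sentences of first-order guarded negation logic up to equivalence. An example
of a GHOL sentence is
\[
\forall U V\,\Bigl(\av\,U\,V\to
 \ob\,\bigl(\pv\,U\setminus\av\,V\bigr)\,
 \bigl(\lambda V'\,(V'\neq V\wedge\ob\,(\pv\,V')\,(\av\,U))\bigr)\Bigr).
\]

\section{Finite Standard Models}

We first remove the higher types. We then define a formal notion of truth on
finite structures that locally resemble a given model. Finally we construct one
such structure on which formal truth respects extensionality.

\subsection{Flat Formulas}

Fix a finite set of sorts. All maps and substitutions respect sorts. The
\emph{flat formulas} are given by
\[
\theta::=\top\mid x=y\mid N(\bar x;\lambda\bar y.\,\theta_1,\dots,\theta_m)
\mid\neg\theta\mid\theta\vee\theta\mid\exists\bar y\,\theta .
\]
The symbol $N$ determines $m\ge 0$ and the sorts of $\bar x$ and $\bar y$. The
variables $\bar y$ are distinct and do not occur in $\bar x$.

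A \emph{flat structure} $H$ has disjoint non-empty sets for the sorts. Write
$H^{\bar y}$ for the set of tuples with the sorts of $\bar y$. The symbol $N$
is interpreted by an arbitrary set $N^H$ of pairs $(\bar a,f)$, where
$\bar a\in H^{\bar x}$ and $f\colon H^{\bar y}\to\{0,1\}^m$. An $N$-atom is
true if $N^H$ contains the pair formed by the values of $\bar x$ and the
function defined by $\lambda\bar y.\,\bar\theta$.

A flat \emph{guard} is $\top$, an equation, or an $N$-atom whose free variables
all occur in $\bar x$. A flat formula is \emph{guarded} if its quantifiers
occur only in the form
$\psi=\exists\bar y\bigwedge_j(\alpha_j\wedge\theta_j)$, with guards $\alpha_j$,
$\free(\theta_j)\subseteq\free(\alpha_j)$ and
$\free(\psi)\subseteq\free(\alpha_1)$.

\begin{lemma}\label{lem:flat}
Suppose that every satisfiable guarded flat sentence has a finite model. Then
every GHOL sentence $s$ with a Henkin model has a finite standard model.
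\end{lemma}

\begin{proof}
As sorts take $i$ and the types of the variables and non-logical constants of
$s$, closed under argument types. For the moment, allow individual constants in
flat formulas.

\emph{Translation.} Consider an atom $Q\,t_1\dots t_n$. Let $\bar u$ be its
individual arguments. Let $\lambda\bar y_1s_1,\dots,\lambda\bar y_ms_m$ be the
others, with bound variables renamed apart, and put
$\bar y=\bar y_1\dots\bar y_m$. Translate the atom as
\[
N_Q(\bar u;\lambda\bar y.\,s_1^\flat,\dots,s_m^\flat)\qquad\text{or}\qquad
N_\alpha(Q,\bar u;\lambda\bar y.\,s_1^\flat,\dots,s_m^\flat),
\]
according as $Q$ is a constant or a variable of type $\alpha$. Equations,
connectives and quantifiers are unchanged. The resulting sentence $s^\flat$ is
guarded.

A Henkin model of $s$ gives a flat model $H$ of $s^\flat$ with sorts
$D_\alpha$. Put $(\bar a,f)\in N_Q^H$ iff
$f(\bar b_1,\dots,\bar b_m)=(d_1(\bar b_1),\dots,d_m(\bar b_m))$ for some
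elements $d_j$ of the model such that $I(Q)$ holds of $\bar a$ and $\bar d$.
Define $N_\alpha^H$ in the same way, with its first argument in place of
$I(Q)$. Since the domains are non-empty, $f$ determines the $d_j$. Hence truth
is preserved.

Conversely, let $M$ be a finite flat model of $s^\flat$. Take the standard
domains over $D_i=M_i$. We define maps $[\cdot]\colon M_\alpha\to D_\alpha$ by
induction on $\alpha$, starting with the identity at $i$. Let a list of
arguments for a relational type consist of individuals $\bar a$ and relations
$d_1,\dots,d_m$. Put
\[f_{\bar d}(\bar b_1,\dots,\bar b_m)=(d_1([\bar b_1]),\dots,d_m([\bar b_m])).\]
For $e\in M_\alpha$, let $[e]$ hold of these arguments iff
$(e\bar a,f_{\bar d})\in N_\alpha^M$. Let $I(Q)$ hold of them iff
$(\bar a,f_{\bar d})\in N_Q^M$. Individual constants keep their values. By
induction, a subformula $t$ of $s$ is true under $[\cdot]\circ g$ iff
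$M\models t^\flat[g]$. For atoms, the induction hypothesis says exactly that
$f_{\bar d}$ is the function defined by the flat abstraction. For equations and
quantifiers we use that $[\cdot]$ is the identity at $i$. So $s$ has a finite
standard model.

\emph{Removal of individual constants.} Identify the constants with their
values in $H$, and let $K$ be the set of these values. If $K=H_i$, then all
sorts of $H$ are finite, and we are done. Otherwise we translate $\theta$ to a
constant-free formula $\theta^\circ$ whose variables range outside $K$. Below,
$\sigma$ ranges over the substitutions of elements of $K$ for some, possibly
none, of the variables $\bar y$ of sort $i$.
\begin{itemize}
\item An equation containing a constant becomes $\top$ if its sides are
  identical, and $\neg\top$ otherwise.
\item $\exists\bar y\,\theta$ becomes
  $\bigvee_\sigma\exists\bar y\,(\theta\sigma)^\circ$. Disjuncts in which a
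  guard has become $\neg\top$ are dropped.
\item $N(\bar u;\lambda\bar y.\,\bar\theta)$ becomes
  $N_\kappa(\bar x;\lambda\bar y.\,((\bar\theta\sigma)^\circ)_\sigma)$. Here
  $\kappa$ records the constants in $\bar u$ and their positions, and $\bar x$
  lists the other entries.
\end{itemize}
The result is guarded. Let $M$ have non-empty sorts, and let $M^+$ arise by
adding $K$ to sort $i$. A function $f$ on $(M^+)^{\bar y}$ gives a function
$f^\circ$ on $M^{\bar y}$, which lists the values of $f$ after overwriting the
arguments according to each $\sigma$. The map $f\mapsto f^\circ$ is injective.
So we may define the $N_\kappa$ on $M$ from $N$ on $M^+$, or conversely, by
letting corresponding pairs have the same truth value. Then $\theta$ and
$\theta^\circ$ agree on assignments into $M$. Thus $(s^\flat)^\circ$ has a
model on $H\setminus K$. By assumption it has a finite model, and adding $K$
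gives a finite model of $s^\flat$.
\end{proof}

\subsection{Colours, Complexes and Probes}

For the rest of this section, fix a guarded flat sentence $\varphi$ and a model
$H$ of it. Let $k\ge1$ bound the number of variables in $\varphi$. The
\emph{depth} of a formula is the nesting depth of its $N$-atoms. Let $R\ge1$
bound the depth of $\varphi$.

Let $F$ be a finite sorted set, whose elements we use as variables. The set
$L_0(F)$ consists of the equations over $F$ and the instances $\theta g$, where
$\theta$ is a subformula of $\varphi$ and $g\colon\free(\theta)\to F$. The set
$L_{r+1}(F)$ consists of $L_0(F)$ and all formulas
\[\exists\bar y\,\beta\qquad\text{and}\qquad
N(\bar x;\lambda\bar y.\,\beta_1,\dots,\beta_m),\]
where $N$ occurs in $\varphi$, $\bar x$ is from $F$, $|\bar y|\le k$, and the
$\beta$'s are Boolean combinations of members of $L_r(F\cup\bar y)$. These
formulas need not be guarded. Each $L_r(F)$ is finite up to equivalence and is
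contained in $L_{r+1}(F)$. Any map $F'\to F$ sends $L_r(F')$ into $L_r(F)$.

The \emph{$r$-colour} of a map $h\colon F\to H$ is the set of members of
$L_r(F)$ that are true under $h$. There are finitely many $r$-colours on $F$,
and each is described by a Boolean combination of members of $L_r(F)$.
Consequently, if $h$ and $h'$ have the same $(r+1)$-colour, then:
\begin{itemize}
\item[(C1)] For each extension of $h$ by at most $k$ points, $h'$ has an
  extension with the same $r$-colour.
\item[(C2)] Let $u$ map the $r$-colours on $F\cup\bar y$ to $\{0,1\}^m$. Let
  $u_h(\bar d)$ be its value at the $r$-colour of $h[\bar d/\bar y]$. Then
  $(h\bar x,u_h)\in N^H$ iff $(h'\bar x,u_{h'})\in N^H$.
\end{itemize}

\begin{definition}[Complexes and twins]
A \emph{complex} is a finite sorted set with a family of subsets, called
\emph{faces}. The family contains $\emptyset$ and all singletons and is closed
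under subsets. Each face $F$ carries the $R$-colour of some injective map
$F\to H$, and each such map with this colour is a \emph{realisation} of $F$.
The colour of a subface is obtained by restriction.

Subsets of a complex carry the induced structure. For $r\le R$, an
\emph{$r$-isomorphism} is a bijection that preserves faces, non-faces and the
$r$-colours of faces.

For a subset $U$ of a complex $C$, the complex $C^U$ has an additional point
$u'$, the \emph{twin} of $u$, for each $u\in U$. The \emph{collapse}
$C^U\to C$ sends $u'$ to $u$ and fixes $C$. The faces of $C^U$ are the sets
that the collapse maps injectively onto faces of $C$, and their colours are
pulled back. For a tuple $\bar c$ in $C$, the tuple $\bar c^{\,U}$ has each
$u\in U$ replaced by $u'$.
\end{definition}

A probe is a test argument for an abstraction $\lambda\bar y$. It is attached
to a complex along a single face.

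\begin{definition}[Probes]
A \emph{probe} $p$ over a complex $A$ consists of
\begin{itemize}
\item a face $E$ of $A$, called the \emph{base};
\item a tuple $\bar c$ with the sorts of $\bar y$, whose entries are points of
  $E$, called \emph{anchors}, or \emph{new points} outside $A$;
\item a graph on the set $P$ consisting of $E$ and the new points, in which $E$
  is a clique;
\item a \emph{labelling} $h\colon P\to H$ whose restriction to $E$ is a
  realisation.
\end{itemize}
The faces of the complex $A\cup P$ are the faces of $A$ and those cliques of
$P$ on which $h$ is injective. The latter are coloured by $h$. If
$X\subseteq E$ contains no anchor, then $p-X$ is the probe obtained by deleting
$X$ from $E$ and $P$.

Let $h$ realise $E$ and let $\bar d\in H^{\bar y}$. The \emph{full probe}
$p(h,\bar d)$ has base $E$ and one new point for each element outside $h(E)$
that occurs in $\bar d$, labelled by that element. Its graph is complete, its
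labelling extends $h$, and its tuple is the one labelled $\bar d$.
\end{definition}

\subsection{Formal Truth}

\begin{definition}[Formal truth]\label{def:val}
Let $\theta$ be a subformula of $\varphi$, let $C$ be a complex, and let $g$ be
an assignment into $C$. The value $\val(\theta,C,g)\in\{0,1\}$ is defined by
recursion on $\theta$. It depends only on the restriction of $g$ to
$\free(\theta)$ and on the induced complex $A=g(\free(\theta))$.

Equations, $\top$ and the connectives are evaluated as usual. A quantified
formula $\psi$ has value 1 iff $A$ is a face whose colour contains $\psi g$.

Now let $\theta=N(\bar x;\lambda\bar y.\,\theta_1,\dots,\theta_m)$. For a
complex $C'$ that induces $A$ and a tuple $\bar c$ in $C'$, put
\[Z(C',\bar c)=\bigl(\val(\theta_j,C',g[\bar c/\bar y])\bigr)_{j\le m}.\]
For a probe $p$ over $A$ with set of anchors $T$, put
\[Z(p)=Z(A\cup P,\bar c),\qquad
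\Delta(p)=\sum_{U\subseteq T}Z\bigl((A\cup P)^U,\bar c^{\,U}\bigr),\]
where vectors are added modulo 2. By convention, $\Delta(p-X)=0$ if $X$
contains an anchor. The \emph{support} $S\subseteq A$ consists of the entries
of $g\bar x$ and all points $a$ such that
\[\Delta(p)\neq\Delta(p-a)\quad
\text{for some probe $p$ over $A$ whose base contains $a$.}\]
If $S$ is a face with realisation $h$, define the \emph{trace}
$\tr_h\colon H^{\bar y}\to\{0,1\}^m$ by $\tr_h(\bar d)=Z(p(h,\bar d))$. The
value of $\theta$ is 1 iff $S$ is a face and $(hg\bar x,\tr_h)\in N^H$ for some
realisation $h$ of $S$.
\end{definition}

For example, the support of $N(\,;\lambda y.\,y=x)$ contains $g(x)$, because
the body distinguishes this point from its twin. The purpose of the sum
$\Delta$ is that it vanishes whenever some anchor is not a parameter of the
abstraction. This will let us compare abstractions with different parameters.

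\begin{lemma}\label{lem:rank}
If $\theta$ has depth at most $r\le R$, then $\val(\theta,\cdot,\cdot)$ is
preserved by $r$-isomorphisms. Moreover, ``some realisation'' in
Definition~\ref{def:val} can be replaced by ``every realisation''.
\end{lemma}

\begin{proof}
We use induction on $\theta$. Only $N$-atoms need an argument. For these
$r\ge1$, and the bodies have depth at most $r-1$. Identify the points of two
$r$-isomorphic complexes $A$ and $A'$.

Let $p$ be a probe over $A$. By (C1), a realisation of its base in $A'$ extends
to a labelling of $P$ that has the same $(r-1)$-colour as the labelling of $p$.
With the same graph and tuple, this gives a probe $p'$ over $A'$. Colours
record equations, so the same cliques are faces. Hence $(A\cup P)^U$ and
$(A'\cup P)^U$ are $(r-1)$-isomorphic for every $U$, and likewise for $p-a$ and
$p'-a$. By induction, $\Delta(p)=\Delta(p')$ and $\Delta(p-a)=\Delta(p'-a)$. By
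symmetry the two supports coincide.

Suppose that this support is a face, with realisations $h$ for $A$ and $h'$ for
$A'$. By induction, the value of either trace at $\bar d$ is determined by the
$(r-1)$-colour of $h[\bar d/\bar y]$, respectively $h'[\bar d/\bar y]$, and
equal colours give equal values. So the traces are $u_h$ and $u_{h'}$ for a
single function $u$, and (C2) applies. The case $A'=A$ gives the second claim.
\end{proof}

On a face, formal truth is truth in $H$.

\begin{lemma}\label{lem:local}
If $A=g(\free(\theta))$ is a face with realisation $h$, then
$\val(\theta,C,g)=1$ iff $H\models\theta[h\circ g]$.
\end{lemma}

\begin{proof}
We use induction on $\theta$. Again only the case
$\theta=N(\bar x;\lambda\bar y.\,\bar\theta)$ needs an argument. The support
$S\subseteq A$ is a face. By Lemma~\ref{lem:rank}, it suffices to show that
$\tr_{h|S}$ is the function defined by $\lambda\bar y.\,\bar\theta$ in $H$
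under $h\circ g$.

Consider probes with base $A$ whose labellings extend $h$. Let $p$ be one, with
set of anchors $T$, and let $U\subseteq T$. Define a probe $p^U$ with base $A$
and tuple $\bar c^{\,U}$ by pulling edges and labels back along the collapse.
The twins are new points of $p^U$, its set of anchors is $T\setminus U$, and
its complex is $(A\cup P)^U$. Therefore
\begin{equation}\label{eq:sum}
\Delta(p)=\sum_{U\subseteq T}Z(p^U).
\end{equation}
For $a\in A\setminus S$ we prove two claims, each by induction on $|T|$.

\emph{(i) If $a\in T$, then $Z(p)=Z(p^{\{a\}})$.} Since $a\notin S$, we have
$\Delta(p)=\Delta(p-a)=0$. By \eqref{eq:sum},
\[\sum_{U\subseteq T\setminus\{a\}}
\Bigl(Z(p^U)+Z\bigl((p^U)^{\{a\}}\bigr)\Bigr)=0.\]
The summands with $U\neq\emptyset$ vanish by induction. Hence so does the
remaining one.

\emph{(ii) If $a\notin T$, and $q$ differs from $p$ only in edges between $a$
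and new points, then $Z(p)=Z(q)$.} Here $p-a=q-a$, so $\Delta(p)=\Delta(q)$.
For $U\ne\emptyset$, induction gives $Z(p^U)=Z(q^U)$. The claim follows from
\eqref{eq:sum}.

Now let $\bar d\in H^{\bar y}$, and start from the full probe $p(h,\bar d)$.
Its set of points is a face. By the induction hypothesis on $\bar\theta$, its
$Z$-value is the vector of truth values of $\bar\theta$ in $H$ at $\bar d$.
Using (i), replace the anchors outside $S$ by their twins, one at a time. Using
(ii), delete all edges between $A\setminus S$ and new points. The $Z$-value has
not changed. The new points and $S$ now form a clique with an injective
labelling, and the new points have no other neighbours. So we have reached the
complex and the tuple of $p(h|S,\bar d)$, whose $Z$-value is
$\tr_{h|S}(\bar d)$.
\end{proof}

\subsection{The Finite Model}

We use the following result of B\'ar\'any, ten Cate and Segoufin \cite{BCS}.
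Every satisfiable sentence of relational first-order guarded negation logic
with equality has a finite model, of size at most doubly exponential in a
polynomial of its length. This applies in particular to conjunctions of guarded
sentences and negations of existential positive sentences.

\begin{lemma}\label{lem:finite}
There is a complex $M$ with the following properties.
\begin{itemize}
\item[(M1)] Let $D\subseteq M$ with $|D|\le2k$, let $p$ be a probe over $D$
  with $|P|\le k$, and let $U$ be a set of its anchors. Then there is an
  $(R-1)$-isomorphism from $(D\cup P)^U$ onto a subset of $M$ that fixes $D$
  pointwise.
\item[(M2)] Let $\psi=\exists\bar y\bigwedge_j(\alpha_j\wedge\theta_j)$ be a
  subformula of $\varphi$, and let $g$ be an assignment into $M$. Suppose that
  each $g(\free(\alpha_j))$ is a face whose colour contains $\alpha_jg$ and
  $\theta_jg$. Then the colour of the face $g(\free(\psi))$ contains $\psi g$.
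\end{itemize}
\end{lemma}

\begin{proof}
For each $R$-colour $\gamma$ of an injective $n$-tuple in $H$, with
$1\le n\le k$, introduce an $n$-ary first-order predicate $C_\gamma$. The
colour also specifies the sorts. Let $\chi$ state the following.
\begin{enumerate}
\item Every element satisfies some unary $C_\gamma$.
\item If $C_\gamma(\bar v)$ holds, then the entries of $\bar v$ are distinct,
  no other $C_{\gamma'}$ holds of $\bar v$, and each non-empty tuple of
  distinct entries of $\bar v$ has the colour induced by $\gamma$.
\item Suppose that some tuple of colour $\gamma$ in $H$ has an injective
  extension of length at most $k$ with $(R-1)$-colour $\delta$. Then every
  tuple in $C_\gamma$ extends to a tuple in some $C_{\gamma'}$ such that
  $\gamma'$ restricts to $\delta$. The same is required of the empty tuple.
\item There is no counterexample to (M2), where the faces are $\emptyset$ and
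  the sets enumerated by tuples in the $C_\gamma$.
\end{enumerate}
Statements 1--3 are guarded. A counterexample to (M2) is described by equations
and atoms $C_\gamma(\bar v)$, since the absence of $\psi g$ can be read off the
colour of $g(\free(\alpha_1))$. So statement 4 is the negation of an
existential positive sentence. The sentence $\chi$ is true in $H$ with its
actual colours; statement 3 holds by (C1). Hence $\chi$ has a finite model
$M_0$. By statements 1, 2 and 4, this is a complex satisfying (M2).

Let $M=M_0\times\{1,\dots,\ell\}$, with projection $\pi$. Choose a graph on $M$
with the following property. For all $b\in M_0$ and $X'\subseteq X\subseteq M$
with $|X|\le3k$, some point of $\pi^{-1}(b)\setminus X$ has exactly $X'$ as its
set of neighbours in $X$. A uniformly random graph fails to have this property
with probability at most
\begin{equation}\label{eq:prob}
|M_0|\,(\ell|M_0|+1)^{3k}\,2^{3k}\,(1-2^{-3k})^{\ell-3k},
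\end{equation}
which is less than 1 for large $\ell$. The faces of $M$ are the cliques that
$\pi$ maps injectively onto faces of $M_0$. Sorts and colours are pulled back.
Since $\pi$ would send a counterexample to (M2) to a counterexample in $M_0$,
the complex $M$ satisfies (M2).

For (M1), let $p$ have base $E$ and labelling $h$. By statement 3, there is a
bijection $\iota$ from $h(P)$ onto a face of $M_0$ that preserves the
$(R-1)$-colour and satisfies $\iota(h(e))=\pi(e)$ for $e\in E$. Place the new
points one at a time. Send $c$ to an unused point over $\iota(h(c))$ whose
edges to $E$ and to the points already placed are those of $p$, and which has
no edge to $D\setminus E$. A subset of the image that contains a new point is
then a face of $M$ iff it comes from a clique of $P$ on which $h$ is injective.
Its $(R-1)$-colour is the required one.

Finally place the twins one at a time. Send $u'$ to an unused point over
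$\pi(u)$ that has the same neighbours as $u$ among $D$ and all points placed so
far. This gives exactly the faces and $(R-1)$-colours of $(D\cup P)^U$. At most
$3k$ points are involved in total.
\end{proof}

By (M1) with $D=\emptyset$, every sort of $M$ is non-empty. The next lemma says
that formal truth on $M$ is extensional.

\begin{lemma}\label{lem:ext}
Let $\nu=N(\bar x;\lambda\bar y.\,\bar\theta)$ and
$\nu'=N(\bar x';\lambda\bar y'.\,\bar\theta')$ be subformulas of $\varphi$, and
let $g,g'$ be assignments into $M$ with $g\bar x=g'\bar x'$. Write $Z,\Delta,S$
and $Z',\Delta',S'$ for their data from Definition~\ref{def:val}. If
$Z(M,\bar c)=Z'(M,\bar c)$ for all $\bar c\in M^{\bar y}$, then
$\val(\nu,M,g)=\val(\nu',M,g')$.
\end{lemma}

\begin{proof}
Let $A=g(\free(\nu))$ and $B=g'(\free(\nu'))$, and let $D$ be the complex that
$M$ induces on $A\cup B$. Let $p$ be a probe over $A$ with base $E$, and regard
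it as a probe over $D$. We have $|P|\le|\free(\nu)|+|\bar y|\le k$, and all
bodies have depth at most $R-1$. So (M1), Lemma~\ref{lem:rank} and the
assumption give
\begin{equation}\label{eq:agree}
Z\bigl((D\cup P)^U,\bar c^{\,U}\bigr)=Z'\bigl((D\cup P)^U,\bar c^{\,U}\bigr)
\end{equation}
for every set $U$ of anchors. Sum over $U$. The left side gives $\Delta(p)$.

The right side of \eqref{eq:agree} depends only on the complex induced on $B$
and the entries of $\bar c^{\,U}$. Put $X=E\setminus B$. Suppose first that $X$
contains an anchor $t$. For $t\notin U$, the map $t\mapsto t'$ is an
isomorphism between the complexes induced for $U$ and for $U\cup\{t\}$, and it
fixes $B$. Hence the summands cancel in pairs. If $X$ contains no anchor, then
the induced complexes are those given by the probe $p-X$ over $B$. Thus
\begin{equation}\label{eq:delta}
\Delta(p)=\begin{cases}
0&\text{if $X$ contains an anchor},\\
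\Delta'(p-X)&\text{otherwise.}\end{cases}
\end{equation}

Suppose now that $a\in E$ and $\Delta(p)\neq\Delta(p-a)$. We apply
\eqref{eq:delta} to $p$ and, if $a$ is not an anchor, to $p-a$. The set $X$
contains no anchor, since otherwise both values would be 0. So $q=p-X$ is a
probe over $B$. Moreover $a\notin X$, since otherwise both values would be
$\Delta'(q)$. Hence $a$ lies in the base of $q$, and
\[\Delta'(q)=\Delta(p)\neq\Delta(p-a)=\Delta'(q-a).\]
If $a$ is an anchor, the last equation holds by convention. Therefore
$a\in S'$. Since $g\bar x=g'\bar x'$, we obtain $S\subseteq S'$, and by
symmetry $S=S'$.

If $S$ is not a face, both atoms have value 0. If it is a face, apply
\eqref{eq:agree} with $U=\emptyset$ to the full probes with base
$S\subseteq A\cap B$. This shows that the two traces are equal, and so are the
values.
\end{proof}

\begin{theorem}[Finite Standard Model Property]\label{thm:main}
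Every GHOL sentence that has a Henkin model has a finite standard model.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:flat}, it suffices to turn $M$ into a flat model of
$\varphi$. Let $N^M$ consist of the pairs $(g\bar x,Z(M,\cdot))$ that arise
from an $N$-atom $\nu$ of $\varphi$ and an assignment $g$ with
$\val(\nu,M,g)=1$. We show by induction on the subformulas $\theta$ of
$\varphi$ that
\[M\models\theta[g]\quad\text{iff}\quad\val(\theta,M,g)=1.\]
Equations, $\top$ and the connectives are immediate. For an $N$-atom, the
abstraction defines $Z(M,\cdot)$ by induction, and the claim follows from
Lemma~\ref{lem:ext}.

Let $\theta$ be $\psi=\exists\bar y\bigwedge_j(\alpha_j\wedge\theta_j)$.
Suppose that $M\models\psi[g]$, and extend $g$ by witnesses. By induction, all
$\alpha_j$ and $\theta_j$ have value 1. Since $\alpha_j$ is a guard of value 1,
the set $g(\free(\alpha_j))$ is a face: it has at most one element, or it lies
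in a support that is a face. By Lemma~\ref{lem:local}, its colour contains
$\alpha_jg$ and $\theta_jg$. Now (M2) shows that $\psi$ has value 1.

Conversely, let $\psi$ have value 1. Choose a realisation $h$ of the face
$g(\free(\psi))$ and witnesses $\bar d$ for $\psi$ in $H$. Apply (M1) to the
full probe $p(h,\bar d)$. This extends $g$ to $\bar y$, with values in a face
whose 0-colour contains all $\alpha_jg$ and $\theta_jg$. By
Lemma~\ref{lem:local} and induction, these formulas hold in $M$. Hence
$M\models\psi[g]$.

Finally, $\emptyset$ is a face and $H\models\varphi$. By
Lemma~\ref{lem:local}, $\varphi$ has value 1. Therefore $M\models\varphi$.
\end{proof}

\section{Decidability and Faithful Embeddings}

By Theorem~\ref{thm:main}, a complete prover for Henkin semantics and an
exhaustive search for finite standard models, run in parallel, decide GHOL.

\subsection{Complexity}

\textsc{Tower} is the class of problems decidable in time bounded by a tower of
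twos of elementary height. Completeness refers to elementary reductions
\cite{Schmitz}.

Put $b_0=o$ and $b_{j+1}=b_j\to o$. An \emph{$\Omega$-sentence} is built with
connectives and quantifiers from atoms $Y_{b_0}$ and $Y_{b_{j+1}}\,T_{b_j}$,
where $Y$ and $T$ are variables. Truth of $\Omega$-sentences over the full
finite domains is the non-elementary problem of Meyer used by Statman
\cite{Statman}. It is \textsc{Tower}-hard by Mairson's generic reduction
\cite{Mairson}.

\begin{theorem}[Complexity]
Satisfiability of GHOL sentences, given in long normal form, is
\textsc{Tower}-complete.
\end{theorem}

\begin{proof}
(Upper bound) Let the sentence have length $n$, including its types.
Lemma~\ref{lem:flat} gives a flat sentence of elementary size, with $k$ and $R$
in $O(n)$. The sets $F$ needed to define $R$-colours of faces of $M_0$ have at
most $k(R+1)$ points. Each step from $L_r$ to $L_{r+1}$ adds a bounded number
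of exponentials. So the length of $\chi$ is bounded by a tower of height
$O(n)$. By \cite{BCS} and \eqref{eq:prob}, so is the size of $M$, and hence the
size of the standard domains of the types involved. These bounds do not depend
on $H$, so an exhaustive search decides satisfiability.

(Lower bound) Let $\omega$ be an $\Omega$-sentence with quantifier depth $q$
and types among $b_0,\dots,b_J$. Put $L=q+3J$. Take constants $v_j$ of type
$i\to b_j$ and $n$-ary predicates $C_n$ on individuals, for $n\le L+2$, with
$C_0=\top$. To \emph{relativise} a formula in the context $U_1\dots U_n$,
replace each outermost $\exists Y_{b_j}\,t$ by
\[\exists U_{n+1}\,\bigl(C_{n+1}\,U_1\dots U_{n+1}\wedge t[v_j\,U_{n+1}/Y]\bigr)\]
and continue in the context $U_1\dots U_{n+1}$. Treat $\forall$ dually. After
$\eta$-expansion, this gives a GHOL formula of polynomial length. Define
\begin{align*}
A_0&=\exists Y\,Y\;\wedge\;\exists Y\,\neg Y,\\
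A_{j+1}&=\exists Y\,\forall T\,\neg(Y\,T)\;\wedge\;
 \forall Y\,\forall T\,\exists Y'\,\forall T'\,
 \bigl(Y'\,T'\leftrightarrow(Y\,T'\vee T'\approx T)\bigr).
\end{align*}
In $A_{j+1}$, the variables $T,T'$ have type $b_j$. The formula $T'\approx T$
is $T'\leftrightarrow T$ if $j=0$, and $\forall Q\,(T'Q\leftrightarrow T\,Q)$
otherwise. Take the following GHOL axioms.
\begin{enumerate}
\item Deleting an entry from a tuple in $C_{n+1}$ gives a tuple in $C_n$.
\item For $j\le J$ and $n+3j\le L$, every tuple in $C_n$ satisfies the
  relativisation of $A_j$ in its context.
\end{enumerate}
They hold if all $C_n$ are full and all $v_j$ are surjective.

Consider any standard model of these axioms. We claim that, for $j\le J$,
$n+3j\le L$ and $\bar a\in C_n$, the values $v_j(a)$ with
$\bar aa\in C_{n+1}$ exhaust $D_{b_j}$. For $j=0$ this is $A_0$. In $A_{j+1}$,
the quantifiers of type $b_j$ have contexts of length at most $n+3$, and the
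one of type $b_{j-1}$ has a context of length $n+4$. By induction, they range
over their full domains. Together with the first axiom, this shows that the
values available at $\bar a$ include $\emptyset$ and are closed under adding
one element. The claim follows.

Thus relativisation preserves the truth value of $\omega$ in these models. By
Theorem~\ref{thm:main}, the conjunction of the axioms and the relativised
$\omega$ is satisfiable iff $\omega$ is true.
\end{proof}

\subsection{Semantical Embeddings}

Suppose that the intended models of an embedded logic are the standard models
of finitely many GHOL axioms, and that its translation produces GHOL sentences.
By Theorem~\ref{thm:main}, the embedding is then faithful, and the logic is
decidable and has the finite model property.

Frame conditions often quantify over sets. An argument of Lewis \cite{Lewis}
accommodates many of them. Fix finitely many constants $K$ with types of the
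form $i\to\tau\to\dots\to\tau\to o$. A \emph{non-iterative axiom} is a sentence
$\forall U\,\forall X_1\dots X_n\,\Phi$. Here $\Phi$ is a Boolean combination
of atoms $X_j\,U$ and $K\,U\,t_1\dots t_m$, where the $t$'s are Boolean
combinations of the set variables $X_j$.

\begin{corollary}
Let $\Gamma$ be a finite set of non-iterative axioms. Let $s$ be a GHOL
sentence in which all set arguments of the constants $K$ are closed terms. If
$\Gamma\cup\{s\}$ has a Henkin model, then it has a finite standard model.
\end{corollary}

\begin{proof}
Up to equivalence, those closed terms have finitely many Boolean combinations.
The instances of $\Gamma$ by these combinations are GHOL sentences. Take a
finite standard model of $s$ and the instances. The combinations denote the
unions of cells of a partition of $D_i$.

For each $w\in D_i$, choose a representative of each cell, with $w$
representing its own cell. Let $r_w(X)$ be the union of the cells whose
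representatives lie in $X$. Then $r_w$ is a Boolean homomorphism that fixes all
unions of cells, and $w\in r_w(X)$ iff $w\in X$. Reinterpret $K(w,\bar X)$ as
the old value $K(w,r_w\bar X)$. Now $\Gamma$ holds. By induction, no subformula
of $s$ changes its value.
\end{proof}

We return to DDL. The embedding of \cite{BFP} uses constants $\av,\pv$ of type
$i\to\tau$ and $\ob$ of type $\tau\to\tau\to o$, with $\ob\,X\,Y$ standing for
$Y\in\ob(X)$. It maps a formula $\varphi$ to a closed term
$\lfloor\varphi\rfloor$ of type $\tau$ by transcribing the truth conditions.
For example,
\[\lfloor\bigcirc_a\varphi\rfloor\,U=\ob\,(\av\,U)\,\lfloor\varphi\rfloor\wedge
\exists V\,(\av\,U\,V\wedge\neg\lfloor\varphi\rfloor\,V).\]
The sentence $\forall U\,\lfloor\varphi\rfloor\,U$ and the conditions on $\av$
and $\pv$ are in GHOL. The conditions OB1--OB5, read as HOL sentences, are not.
However, they can be eliminated by the following elementary observation.
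Kjos-Hanssen \cite{KH} has given a related classification of the finite models
under a stronger intersection condition.

\begin{lemma}\label{lem:ob}
A Henkin model satisfies OB1--OB5 iff there are $e\in D_o$ and $G\in D_\tau$
such that, for all $X,Y\in D_\tau$,
\[Y\in\ob(X)\quad\text{iff}\quad
e=1,\ \ X\cap Y\neq\emptyset\ \text{ and }\ X\cap G\subseteq Y.\]
\end{lemma}

\begin{proof}
Every function of this form satisfies the five conditions, by inspection. For
the converse, put $W=D_i$ and $\mathcal F=\ob(W)$. All sets and families below
are definable with parameters, so they belong to the model. First,
\[Y\in\ob(X)\quad\text{iff}\quad X\cap Y\ne\emptyset\ \text{ and }\
(W\setminus X)\cup Y\in\mathcal F.\]
From left to right use OB2, OB1 and OB4. From right to left use OB5 and OB2. If
$\mathcal F=\emptyset$, take $e=0$. Otherwise take $e=1$ and
$G=\bigcap\mathcal F$. It remains to show that every non-empty $Z\supseteq G$
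lies in $\mathcal F$.

The family $\mathcal F$ is closed upwards. Indeed, let $Y\in\mathcal F$ and
$Y\subseteq Y'$. Then $Y\in\ob(Y\cup(W\setminus Y'))$ by OB1 and OB5, and so
$Y'\in\mathcal F$ by OB4. Now let $\beta=\{Y\in\mathcal F: Z\subseteq Y\}$,
which contains $W$. Each $w\notin Z$ is omitted by some $Y\in\mathcal F$, and
hence by $Y\cup Z\in\beta$. So $\bigcap\beta=Z$, and OB3 gives
$Z\in\mathcal F$.
\end{proof}

Substitute this definition, with new constants $e$ and $G$, for $\ob$ in a
translated formula. The second argument of $\ob$ is always closed. The first is
closed, or is $\av\,U$ or $\pv\,U$ and then supplies a guard for the new
quantifiers. So the result is in GHOL, and in fact in its first-order part.
This recovers both the faithfulness theorem of \cite{BFP} and the finite model
property of DDL.

\subsection{Limits of the Fragment}

The last argument uses the special form of the arguments of $\ob$ in DDL. For
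arbitrary GHOL sentences, the five conditions behave as follows.

\begin{theorem}[The Conditions of Carmo and Jones]
Let $\Sigma\subseteq\{\mathrm{OB1},\dots,\mathrm{OB5}\}$, and consider the
satisfiability of $\Sigma\cup\{s\}$ for GHOL sentences $s$.
\begin{enumerate}
\item If $\Sigma\subseteq\{\mathrm{OB1},\mathrm{OB2}\}$, then it is decidable,
  and it is the same for Henkin models and for finite standard models.
\item Otherwise it is undecidable, both for Henkin models and for standard
  models.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The case $\Sigma=\emptyset$ has been treated. Take a new constant $\ob'$.
For $\Sigma=\{\mathrm{OB1}\}$, $\{\mathrm{OB2}\}$ and
$\{\mathrm{OB1},\mathrm{OB2}\}$, replace $\ob\,X\,Y$ by, respectively,
\[\ob'X\,Y\wedge\neg\,\ob'X\,\emptyset,\qquad \ob'X\,(X\cap Y),\qquad
\ob'X\,(X\cap Y)\wedge\neg\,\ob'X\,\emptyset.\]
The relation so defined always satisfies $\Sigma$. It equals $\ob'$ if $\ob'$
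satisfies $\Sigma$. An $\ob$-atom that serves as a guard has no free variables,
so $\top$ can take over that role. Hence the result is a GHOL sentence, and the
preceding theorems apply.

(2) Write $W$ for $\lambda U\,\top$, and let $P$ be a new constant of type
$\tau$. Choose a row of the following table whose condition lies in $\Sigma$.
\[
\begin{array}{lll}
 &\Em(Y)&\text{auxiliary sentence}\\[2pt]
\mathrm{OB3}&\ob\,W\,(Y\cup P)\wedge\ob\,W\,(Y\cup(W\setminus P))
  \wedge\neg\,\ob\,W\,Y\quad&\top\\
\mathrm{OB4}&\neg\,\ob\,Y\,Y&\forall U\,\ob\,\{U\}\,\{U\}\\
\mathrm{OB5}&\neg\,\ob\,Y\,W&\ob\,W\,W
\end{array}
\]
In each row, the condition and the auxiliary sentence make $\Em(Y)$ false for
every non-empty $Y$. For OB3, intersect the two obligatory sets. For OB4,
enlarge the context from a singleton in $Y$ to $Y$. For OB5, shrink the context
from $W$ to $Y$. If we also assert $\Em(\emptyset)$, then
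$\Em(\lambda U\,\neg t)$ is equivalent to $\forall U\,t$.

Given a relational first-order sentence without equality, replace all its
quantifiers in this way, and add the auxiliary sentence and $\Em(\emptyset)$.
This gives a GHOL sentence $s$. Every Henkin model of $\Sigma\cup\{s\}$
satisfies the first-order sentence. Conversely, if that sentence is
satisfiable, it has a model with at least two elements. Let $P$ be a non-empty
proper subset, and let $\ob\,X\,Y$ mean $X\cap Y\neq\emptyset$. This gives a
standard model of $s$, which satisfies all five conditions by
Lemma~\ref{lem:ob}. So first-order satisfiability reduces to both problems.
\end{proof}

Undecidability does not depend on equality or on non-emptiness premises. It
already appears when extensionality is strengthened to monotonicity.

\begin{proposition}
Let $N$ have type $i\to\tau\to o$. Satisfiability of equality-free GHOL
sentences together with the axiom
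$\forall U\,\forall X\,Y\,(X\subseteq Y\wedge N\,U\,X\to N\,U\,Y)$ is
undecidable, both for Henkin models and for standard models.
\end{proposition}

\begin{proof}
We reduce from the tiling problem for $\mathbb N^2$ \cite{Berger}. Guarded
sentences say that $\mathit{hor}$ and $\mathit{ver}$ are serial relations on a
non-empty set, that each of its points carries exactly one tile, and that tiles
match along both relations. Add
\[\forall UV\,\bigl(\mathit{hor}\,U\,V\to N\,U\,(\mathit{ver}\,V)\bigr),\qquad
\forall UV\,\bigl(\mathit{ver}\,U\,V\to
\neg N\,U\,(\lambda V'\,\neg\,\mathit{hor}\,V\,V')\bigr).\]
Suppose that $\mathit{hor}(a,b)$ and $\mathit{ver}(a,c)$. By monotonicity,
$\mathit{ver}(b)$ is not contained in the complement of $\mathit{hor}(c)$. So
every square can be completed. The grid therefore maps homomorphically into the
model, which gives a tiling. Conversely, a tiling gives a standard model on
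$\mathbb N^2$, where $N(a,X)$ holds iff $a+(1,1)\in X$.
\end{proof}

\section{Conclusion}

A guarded fragment of HOL over the relational types of all orders has been
presented. For its sentences, Henkin satisfiability, standard satisfiability
and finite standard satisfiability coincide and are decidable. Higher-order
constants, nested $\lambda$-abstraction and extensionality are thus compatible
with decidability, as long as equality and quantification concern individuals
and the quantifiers are guarded.

Several questions remain open. Our lower bound uses types of unbounded order, so
it does not determine the complexity for constants of the low orders found in
most embeddings. We have not given a terminating calculus for GHOL. Finally,
the construction needs unrelated points to be separable, and we do not know
whether the theorem extends to the triguarded fragment \cite{KRS}, in which
quantification over pairs needs no guard.

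\end{document}
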